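# A Short Proof of the True-Error Moment Formulas for the Regularized Maximum-Likelihood Classifier via Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized maximum-likelihood classifier of Shahrokh Esfahani, Knight, Zollanvari, Yoon and Dougherty supplements a small sample with finite uncertainty classes of feature distributions. Their main result expresses its expected true error through random thresholds, whose laws are approximated by an Edgeworth expansion for the ε-contamination and p-point models. We give one elementary proof for both models that quotes no limit theorem. A single integration by parts supplies the means, the variances and the normal approximation. The setting is the original one: stratified sampling, fixed regularization parameters, and class members generated independently from uniform distributions on simplices. The proof also shows that the approximate expected error is within $\sqrt{3/N}$ of the exact one, where $N$ is the size of the smaller class. The exact second-moment formula follows in a few lines.

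*Keywords:* Discrete classification, uncertainty class, regularized maximum-likelihood, true error, Stein's method

## 1. Introduction

Genomic classifiers are often trained on a few dozen observations, too few to estimate even a discrete feature distribution well. Pathway knowledge can compensate by supplying a list of plausible distributions for each phenotype. The regularized maximum-likelihood (RML) rule [1] pulls the histogram estimate toward such a list. Related ways of using prior knowledge are developed in [2, 3].

Error moments of the plain histogram rule are known exactly [4]. The RML rule has a second source of randomness, the lists themselves. Theorems 1 and 2 of [1] give its expected error under two models for the lists, and Theorem 3 gives the second moment. The only proof of the first two theorems known to us is the original one. For each model, it identifies a Beta marginal, applies the Edgeworth expansion [5] to each class average, discards the remainder for large classes, and combines the two normal approximations. One could quote the Berry–Esseen theorem instead, but that moves the work into a result whose usual proofs require Fourier smoothing or an induction on the number of summands; see [6].

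Neither tool is needed. A coordinate $X$ of a uniform point in a simplex with $d\ge2$ vertices satisfies

$$
\mathrm E\big[(X-\tfrac1d)f(X)\big]=\mathrm E\big[\tfrac{X(1-X)}{d}f'(X)\big]. \tag{1}
$$

Three choices of $f$ give the mean, the variance and the normal approximation. Both labels and both models are treated at once, and the remainder is bounded by a variance.

The ingredients are classical. Identity (1) is the Stein identity of a Beta law [7, 8]. Deriving normal approximations from such identities goes back to Stein [9] and to Cacoullos, Papathanasiou and Utev [10]. Our Lemma 2 follows the argument presented in [11, Section 2.7], and related bounds for sums of Beta variables appear in [12]. The reduction to thresholds comes from [1]. Our contribution is to use these ideas to obtain a short, self-contained proof of the theorems of [1], with an explicit bound that depends only on the class sizes.

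Section 2 describes the classifier and the models. Section 3 states the results, Section 4 draws a consequence for the regularization parameter, and Section 5 concludes. The proofs are in the appendices, the main one being Appendix B.

Throughout, $y\in\{0,1\}$ is a label and $\bar y=1-y$. The indicator of an event $A$ is $\mathrm I_A$. The standard normal distribution function and density are $\Phi$ and $\varphi$. A *$d$-coordinate* is one coordinate of a uniform random point of $\mathcal S_d=\{x\in[0,1]^d:\sum_j x_j=1\}$, so a 1-coordinate is the constant 1. We put

$$
v(d)=\frac{d-1}{d^2(d+1)}.
$$

## 2. The regularized maximum-likelihood classifier

The feature takes values in the bins $1,\dots,b$. Label $y$ has probability $c_y$ and conditional distribution $\boldsymbol\pi^y_{ac}$. Sampling is stratified: $n_y\ge1$ points are drawn from $\boldsymbol\pi^y_{ac}$, all independently, and $u^y_k$ of them fall in bin $k$. Write $\beta^y_k(l)=\Pr(u^y_k=l)$ for the binomial probability with parameters $n_y$ and $\pi^y_{ac}(k)$.

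Prior knowledge is a class $\Pi^y=\{\boldsymbol\pi^y_1,\dots,\boldsymbol\pi^y_{N_y}\}\subset\mathcal S_b$ with average $\bar{\boldsymbol\pi}^y$. For a fixed $\lambda_y\in(0,1)$, the RML estimate $\hat{\boldsymbol\pi}^y$ minimizes

$$
-(1-\lambda_y)\sum_k u^y_k\log\pi(k)+\frac{\lambda_y}{N_y}\sum_i \mathrm{KL}(\boldsymbol\pi^y_i\,\|\,\boldsymbol\pi) \tag{2}
$$

over $\boldsymbol\pi\in\mathcal S_b$, where KL is the Kullback–Leibler divergence. The classifier has $\psi(k)=1$ if $n_1\hat\pi^1(k)\ge n_0\hat\pi^0(k)$, and $\psi(k)=0$ otherwise. Define

$$
D_y=(1-\lambda_y)n_y+\lambda_y,\qquad g_y=(1-\lambda_y)n_yD_{\bar y},\qquad \alpha_y=\lambda_yn_yD_{\bar y},
$$

$$
W^y_k=\alpha_y\bar\pi^y(k)-\alpha_{\bar y}\bar\pi^{\bar y}(k).
$$

The constants $g_y$ and $\alpha_y$ are those of [1, Eq. (18)].

**Lemma 1** (Decision Rule). *Suppose that $u^y_k=l$ and $u^{\bar y}_k=m$. Then $\psi(k)=\bar y$ if and only if*

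$$
W^y_k\le g_{\bar y}m-g_yl\qquad(\text{with strict inequality when }y=1). \tag{3}
$$

*Proof.* See Appendix A. □

Let the threshold $\zeta^y_{k,l}$ be the least $m\in\{0,\dots,n_{\bar y}\}$ satisfying (3), or $\infty$ if there is none. It does not depend on the sample. The right side of (3) is nondecreasing in $m$, so

$$
\psi(k)=\bar y\iff u^{\bar y}_k\ge\zeta^y_{k,u^y_k}. \tag{4}
$$

In both of the following models, the $N_0+N_1$ class members are independent of one another and of the sample.

### 2.1. The ε-contamination model

Each member of $\Pi^y$ is $(1-\varepsilon_y)\boldsymbol\pi^y_{ac}+\varepsilon_y\boldsymbol\pi$, where $\varepsilon_y\in[0,1)$ and $\boldsymbol\pi$ is uniform on $\mathcal S_b$.

### 2.2. The p-point model

For each label the bins are partitioned into cells. A member of $\Pi^y$ gives every cell its true mass and divides that mass according to a uniform point of a simplex, independently for different cells. Let $d^y_k$ and $\omega^y_k$ be the size and the mass of the cell containing $k$. In [1] these are written $|s^y_{P^y(k)}|$ and $\omega^y_{P^y(k)}$.

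## 3. Moments of the true error

The true error of the designed classifier is

$$
\epsilon=\sum_{y}\sum_k c_y\pi^y_{ac}(k)\,\mathrm I_{\{\psi(k)=\bar y\}}. \tag{5}
$$

Its moments are taken over both the sample and the classes. Set

$$
N=\min(N_0,N_1),\qquad \delta=\sqrt{3/N}.
$$

The theorems are numbered as in [1].

**Theorem 1** (First Moment: ε-Contamination Model). *In the model of Section 2.1,*

$$
\mathrm E(\epsilon)=\sum_y c_y\sum_{k=1}^b\pi^y_{ac}(k)\sum_{l=0}^{n_y}\sum_{j=0}^{n_{\bar y}}\sum_{m=j}^{n_{\bar y}}\beta^y_k(l)\Pr(\zeta^y_{k,l}=j)\,\beta^{\bar y}_k(m). \tag{6}
$$

*Let*

$$
\mu^y_{k,l}=\frac{g_yl+\alpha_yM^y_k-\alpha_{\bar y}M^{\bar y}_k}{g_{\bar y}},\qquad
\sigma^2_{k,y}=\frac1{g_{\bar y}^2}\Big(\frac{\alpha_0^2V^0_k}{N_0}+\frac{\alpha_1^2V^1_k}{N_1}\Big), \tag{7}
$$

*where*

$$
M^y_k=(1-\varepsilon_y)\pi^y_{ac}(k)+\frac{\varepsilon_y}{b},\qquad V^y_k=\varepsilon_y^2\,v(b). \tag{8}
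$$

*If $\sigma_{k,y}=0$, then $\zeta^y_{k,l}$ is deterministic. Otherwise, abbreviating $\mu=\mu^y_{k,l}$ and $\sigma=\sigma_{k,y}$,*

$$
\Big|\Pr(\zeta^y_{k,l}\le m)-\Phi\Big(\frac{m-\mu}{\sigma}\Big)\Big|\le\delta,\qquad m=0,\dots,n_{\bar y}. \tag{9}
$$

*Hence, with absolute error at most $2\delta$, for integers $j$,*

$$
\Pr(\zeta^y_{k,l}=j)\approx
\begin{cases}
\Phi\big(\frac{-\mu}{\sigma}\big),& j=0,\\[2pt]
\Phi\big(\frac{j-\mu}{\sigma}\big)-\Phi\big(\frac{j-1-\mu}{\sigma}\big),&1\le j\le n_{\bar y},\\[2pt]
0,& j>n_{\bar y}.
\end{cases} \tag{10}
$$

*Substituting (10) into (6) wherever $\sigma_{k,y}>0$ changes the value of (6) by at most $\delta$.*

*Proof.* See Appendix B. □

**Theorem 2** (First Moment: p-Point Model). *In the model of Section 2.2, every conclusion of Theorem 1 holds with (8) replaced by*

$$
M^y_k=\frac{\omega^y_k}{d^y_k},\qquad V^y_k=(\omega^y_k)^2\,v(d^y_k). \tag{11}
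$$

*Proof.* See Appendix B. □

Equations (6) and (10) are (15) and (16) of [1], and (7), (8) and (11) give its parameters (17) and (19). Two details of the comparison need comment.

1. The threshold in [1] is $\max\{0,\lfloor(g_yl+W^y_k)/g_{\bar y}\rfloor+1\}$. It differs from ours only at ties in (3), which have probability zero when $\sigma_{k,y}>0$, and at values above $n_{\bar y}$, which do not occur in (6). Recording those values as $\infty$ makes the last line of (10) exact.

2. The cutoff in [1, Eq. (16)] is printed as $n_y$. When $n_0\ne n_1$ it must be read as $n_{\bar y}$, the range of $j$ in (6). For example, take $n_0=1$, $n_1=2$, $\lambda_0=\lambda_1=\frac12$, $\varepsilon_0=\varepsilon_1=0.1$, $\pi^0_{ac}(k)=1$ and $\pi^1_{ac}(k)=0$. Then $g_0=\frac34$, $g_1=1$ and $0.575\le W^0_k\le0.75$, so $\zeta^0_{k,1}=2>n_0$ with probability one.

For the second moment, given $k_1\ne k_2$, let $q^y(l_1,l_2)$ denote the trinomial probability $\Pr(u^y_{k_1}=l_1,u^y_{k_2}=l_2)$.

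**Theorem 3** (Second Moment). *For any finite random classes independent of the sample,*

$$
\mathrm E(\epsilon^2)=\mathrm E_{\Pi^0,\Pi^1}\sum_y\Big[c_y^2\sum_k\pi^y_{ac}(k)^2A^{\bar y}+c_y^2\sum_{k_1\ne k_2}\pi^y_{ac}(k_1)\pi^y_{ac}(k_2)B^{\bar y}+c_0c_1\sum_{k_1\ne k_2}\pi^y_{ac}(k_1)\pi^{\bar y}_{ac}(k_2)C^{\bar y}\Big], \tag{12}
$$

*where*

$$
\begin{aligned}
A^{\bar y}&=\sum_l\ \sum_{m\ge\zeta^y_{k,l}}\beta^y_k(l)\beta^{\bar y}_k(m),\\
B^{\bar y}&=\sum_{l_1,l_2}\ \sum_{m_1\ge\zeta^y_{k_1,l_1},\ m_2\ge\zeta^y_{k_2,l_2}}q^y(l_1,l_2)\,q^{\bar y}(m_1,m_2),\\
C^{\bar y}&=\sum_{l_1,l_2}\ \sum_{m_1\ge\zeta^y_{k_1,l_1},\ m_2<\zeta^y_{k_2,l_2}}q^y(l_1,l_2)\,q^{\bar y}(m_1,m_2).
\end{aligned}
$$

*Proof.* See Appendix C. □

The upper thresholds $\overline\zeta$ of [1] are not needed, since, ties aside, $m\le\overline\zeta$ just means $m<\zeta$. To evaluate (12) numerically one needs the joint law of two thresholds. By (3), prescribing $\zeta^y_{k,l}$ confines $W^0_k=-W^1_k$ to an interval. The joint law therefore consists of rectangle probabilities for $(W^0_{k_1},W^0_{k_2})$.

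The next statement recovers the normal approximation of these probabilities from [1, Appendix D]. It is not used in Theorems 1–3, and it is the only place where we quote a limit theorem.

**Proposition 1** (Joint Distributions). *In either model, let $k_1\ne k_2$ and $\sigma_{k_1,0},\sigma_{k_2,0}>0$. Then*

$$
\mathrm{Cov}(W^0_{k_1},W^0_{k_2})=-\sum_y\frac{\alpha_y^2V^y_{k_1}}{(d^y_{k_1}-1)N_y}, \tag{13}
$$

*summed over the labels for which $k_1$ and $k_2$ share a cell. Here the ε-contamination model counts as having one cell, of size $b$. As $N\to\infty$ with the other parameters fixed, the rectangle probabilities of $(W^0_{k_1},W^0_{k_2})$ differ by $o(1)$, uniformly, from those of the normal pair with the same mean and covariance matrix.*

*Proof.* See Appendix D. □

## 4. Choosing the regularization parameter

One tuning method in [1] minimizes the approximate expected error over $(\lambda_0,\lambda_1)$ for given true distributions. The bound $\delta$ does not depend on these parameters. Hence, in either model, a minimizer of the approximation over any subset of $(0,1)^2$ has exact expected error within $2\delta$ of the infimum over that subset. This concerns parameters fixed before the sample and the classes are drawn.

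The proofs also cover $\lambda_y\in\{0,1\}$. If $g_{\bar y}=0$, one reads $(m-\mu)/\sigma$ as the right side of (B.4) below, and the condition $\sigma>0$ as $\mathrm{Var}\,W^y_k>0$.

## 5. Conclusion

In both models, prior knowledge affects the decision in a bin through one weighted sum of independent simplex coordinates. Identity (1) determines the mean and variance of this sum and bounds its distance from normality, which is all that the first-moment theorems require. The bound is uniform in the number of bins, the sample sizes and the model parameters. We have not optimized its constant, and it is informative only for large classes.

## Appendix A. Proof of Lemma 1

Put $r(k)=\big((1-\lambda_y)u^y_k+\lambda_y\bar\pi^y(k)\big)/D_y$, which defines a probability vector $\mathbf r$. Up to terms free of $\boldsymbol\pi$, the objective (2) equals $D_y\,\mathrm{KL}(\mathbf r\,\|\,\boldsymbol\pi)$. Its minimizer is therefore $\hat{\boldsymbol\pi}^y=\mathbf r$, and

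$$
D_0D_1\,n_y\hat\pi^y(k)=g_yu^y_k+\alpha_y\bar\pi^y(k).
$$

Comparing the two labels, with ties going to label 1, gives (3). □

## Appendix B. Proof of Theorems 1 and 2

### B.1. Sums of simplex coordinates

**Lemma 2.** *A $d$-coordinate has mean $1/d$ and variance $v(d)$. Let $W=t_0+\sum_i t_iX_i$ be a finite sum with real coefficients, where the $X_i$ are independent $d_i$-coordinates. Suppose that $\mathrm{Var}\,W>0$ and that $\mathrm{Var}(t_iX_i)\le(\mathrm{Var}\,W)/N$ for all $i$. Then $Z=(W-\mathrm EW)/\sqrt{\mathrm{Var}\,W}$ has a density, and*

$$
|\Pr(Z\le z)-\Phi(z)|\le\sqrt{3/N}\qquad\text{for all real }z.
$$

*Proof.* **The identity.** The moments are immediate for $d=1$, so let $X$ be a $d$-coordinate with $d\ge2$. The part of $\mathcal S_d$ where $X\ge x$ is a copy of $\mathcal S_d$ scaled by $1-x$. Thus $\Pr(X\ge x)=(1-x)^{d-1}$, and $X$ has density $\rho(x)=(d-1)(1-x)^{d-2}$ on $[0,1]$.

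Put $\tau(x)=x(1-x)/d$. The product $\tau\rho$ vanishes at 0 and 1 and has derivative $(\frac1d-x)\rho$. Integration by parts gives (1) for every continuous, piecewise $C^1$ function $f$.

Taking $f=1$ gives $\mathrm EX=1/d$. Taking $f(x)=x$ gives

$$
\mathrm{Var}\,X=\mathrm E\tau(X)=\frac1d\Big(\frac1d-\frac1{d^2}-\mathrm{Var}\,X\Big),
$$

whence $\mathrm{Var}\,X=v(d)$. Since $|\tau'|\le1/d$ on $[0,1]$ and $d^2v(d)=\frac{d-1}{d+1}\ge\frac13$,

$$
\mathrm{Var}\,\tau(X)\le\mathrm E\big[(\tau(X)-\tau(1/d))^2\big]\le v(d)/d^2\le3v(d)^2. \tag{B.1}
$$

**The sum.** Absorb the constant summands into $t_0$. The remaining ones have densities, so $Z$ has a density. Rescale so that $\mathrm{Var}\,W=1$. The numbers $s_i=t_i^2v(d_i)$ then sum to 1, and each is at most $1/N$. Apply (1) to each $X_i$ with the others held fixed, multiply by $t_i$, and add:

$$
\mathrm E[Zf(Z)]=\mathrm E[Tf'(Z)],\qquad T=\sum_it_i^2\,\frac{X_i(1-X_i)}{d_i}. \tag{B.2}
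$$

Here $\mathrm ET=\sum_is_i=1$. By independence and (B.1), $\mathrm{Var}\,T\le3\sum_is_i^2\le3/N$.

**The test function.** Fix $z$ and take Stein's function $f(w)=\Phi(\min(w,z))\,\Phi(-\max(w,z))/\varphi(w)$. It is continuous, and for $w\ne z$,

$$
f'(w)-wf(w)=\mathrm I_{\{w\le z\}}-\Phi(z),\qquad |f'(w)|\le1. \tag{B.3}
$$

The equation follows by differentiation. For the bound, note that $x\Phi(-x)\le\int_x^\infty t\varphi(t)\,dt=\varphi(x)$ for every real $x$. For $w<z$, use this first at $x=-w$ and then at $x=w$:

$$
0\le f'(w)=\Phi(-z)\Big(1+\frac{w\Phi(w)}{\varphi(w)}\Big)\le\Phi(-w)+\Phi(w)\frac{w\Phi(-w)}{\varphi(w)}\le1.
$$

The case $w>z$ follows because $f$ is unchanged by $(w,z)\mapsto(-w,-z)$.

Combining (B.2) and (B.3),

$$
|\Pr(Z\le z)-\Phi(z)|=\big|\mathrm E[(1-T)f'(Z)]\big|\le\sqrt{\mathrm{Var}\,T}\le\sqrt{3/N}.\qquad\square
$$

### B.2. Application to the two models

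The counts $u^y_k$ and $u^{\bar y}_k$ and the pair of classes are mutually independent. So (4) gives

$$
\Pr(\psi(k)=\bar y)=\sum_{l,m}\beta^y_k(l)\,\beta^{\bar y}_k(m)\Pr(\zeta^y_{k,l}\le m),
$$

and taking expectations in (5) proves (6).

In the ε-contamination model, $\pi^y_i(k)$ is $(1-\varepsilon_y)\pi^y_{ac}(k)$ plus $\varepsilon_y$ times a $b$-coordinate. In the p-point model, it is $\omega^y_k$ times a $d^y_k$-coordinate. By Lemma 2, its mean and variance are the $M^y_k$ and $V^y_k$ of (8) or (11). Hence $\mathrm EW^y_k=g_{\bar y}\mu-g_yl$ and $\mathrm{Var}\,W^y_k=g_{\bar y}^2\sigma^2$. If $\sigma=0$, then $W^y_k$ is constant, and so is the threshold. Otherwise

$$
\frac{m-\mu}{\sigma}=\frac{g_{\bar y}m-g_yl-\mathrm EW^y_k}{\sqrt{\mathrm{Var}\,W^y_k}}. \tag{B.4}
$$

The variable $W^y_k$ has one independent summand for each class member. Summands from the same class have equal variances, so none contributes more than a fraction $1/N$ of the total. Lemma 2 therefore applies. Since $W^y_k$ has a density, strictness in (3) is immaterial, and

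$$
\Pr(\zeta^y_{k,l}\le m)=\Pr(W^y_k\le g_{\bar y}m-g_yl),\qquad 0\le m\le n_{\bar y}.
$$

Lemma 2 at the point (B.4) now gives (9), and taking differences gives (10).

Finally, substitute (10) into (6). The sum over $j\le m$ telescopes to $\Phi((m-\mu)/\sigma)$. The change in (6) is thus a combination of the errors in (9) with weights $c_y\pi^y_{ac}(k)\beta^y_k(l)\beta^{\bar y}_k(m)$. These weights are nonnegative and sum to at most 1, so the change is at most $\delta$. □

## Appendix C. Proof of Theorem 3

Square (5) and condition on the classes, which fixes all thresholds. A product of two indicators with the same bin and different labels is zero. The other products are the indicators of

$$
\{\psi(k)=\bar y\},\qquad\{\psi(k_1)=\psi(k_2)=\bar y\},\qquad\{\psi(k_1)=\bar y,\ \psi(k_2)=y\},
$$

with the three coefficients displayed in (12). By (4) and the independence of the two samples, these events have conditional probabilities $A^{\bar y}$, $B^{\bar y}$ and $C^{\bar y}$. Averaging over the classes gives (12). □

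## Appendix D. Proof of Proposition 1

The coordinates of a uniform point of $\mathcal S_d$ are exchangeable and have constant sum. Two distinct ones therefore have covariance $-v(d)/(d-1)$. Different cells and different class members are independent, which gives (13).

We use two standard facts [13, Chapter 2]:

- The centered average of $n$ i.i.d. square-integrable vectors, multiplied by $\sqrt n$, converges in law to the centered normal vector with their covariance matrix.
- Convergence in law to a vector with a continuous distribution function implies uniform convergence of the distribution functions.

Let $\Delta$ be the supremum distance between distribution functions. It is unchanged by a common shift or positive rescaling. By conditioning, it does not increase when the same independent vector is added to both arguments.

The pair $(W^0_{k_1},W^0_{k_2})$ is a sum of two independent averages of bounded i.i.d. vectors, one average for each class. A constant coordinate of an average agrees with its normal counterpart and may be ignored. The normal limit of the remaining coordinates has continuous marginals, and hence a continuous distribution function. Each average is thus at distance $\Delta=o(1)$ from the normal vector with the same mean and covariance. Replacing the two averages one at a time gives the same conclusion for their sum. Rectangle boundaries have probability zero under both laws, so rectangle probabilities differ by at most $4\Delta$. □
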